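\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tnext}{t^{\mathrm{next}}}
\newcommand{\Kpt}{K_{\mathrm{pt}}}
\newcommand{\Knet}{K_{\mathrm{net}}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}

\title{The communication cost of Lyapunov certificates\\ in cloud-based consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that coordinates through a cloud server can decide when to reconnect by certifying that its own motion does not increase a Lyapunov function. We determine how many connections this costs for single-integrator consensus on a connected undirected graph with $N$ nodes, using the quadratic disagreement function and promises that bound speed. The cost is the number of accesses made by the busiest agent, from the worst initial state, to reach a resting state with a quarter of the initial disagreement. If each contribution must be nonpositive at every instant, the cost is $\Theta(1/\lambda)$ on every graph, where $\lambda$ is the normalized spectral gap. Bowman, Nowzari and Pappas proposed certifying only the contribution accumulated since the last access. On bounded-degree graphs we show that the cost is then $\sqrt\rho$ up to powers of $\log N$, where $\rho\le 2/\lambda$ is an explicit ratio of electrical conductances. On square grids and binary trees the cost falls from $\Theta(N)$ to polylogarithmic. The lower bounds hold even for agents that know the whole state. The $\sqrt\rho$ upper bound comes from a planned protocol that uses the graph and exact arithmetic, and it reaches exact consensus.
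\end{abstract}

\section{Introduction}

This paper asks how rarely a team of agents can contact a cloud server while each agent still guarantees that it is not harming the common task. Underwater vehicles are the standard example. A vehicle exchanges data only at the surface, and before diving it must fix both its motion and the time of its return. Its neighbors may change course in the meantime without its knowledge.

A common way to make this decision is to divide the derivative of a Lyapunov function among the agents and keep every share nonpositive. We call this a \emph{pointwise} certificate. Bowman, Nowzari and Pappas~\cite{BNP} brought two further ideas to the cloud setting. Agents post \emph{promises} that bound their future speeds. An agent's share may also become positive, provided that its integral since the start of the dive stays nonpositive. We call this a \emph{net} certificate. Their simulations show savings in communication, and they ask whether other control laws and promise rules could save more. We answer this by bounding the best performance attainable with any control law, any rule for speed promises and any schedule.

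\emph{Literature review:}
Event- and self-triggered consensus is surveyed in~\cite{survey}. Scheduled cloud access is studied in~\cite{Adaldo15,NP,BNP,Adaldo18}, and promises originate in team-triggered control~\cite{team}. These works analyze particular triggering rules. We know of no earlier bounds on the number of accesses that cover all rules with a given certificate.

For synchronous averaging on a path, a class of single-state algorithms needs $\Omega(N^2)$ rounds~\cite{OT}. Momentum and Chebyshev methods take the square root of such bounds~\cite{Olshevsky,Scaman}, and asynchronous acceleration is studied in~\cite{Even}. Successive over-relaxation gives a similar gain~\cite{Young,Varga}, and its steps are net certified when neighbors move one at a time. Accesses can be far fewer than rounds. In the sleeping model of distributed computing, $O(\log N)$ awake rounds suffice to gather all data~\cite{BM}, although this places no restriction on physical motion.

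Closest to our pointwise lower bound are the bounds on the number of averaging moves needed to transport mass on lattices and other specific graphs~\cite{overhang,FPR}. We borrow from them the use of a sum of squared increments. Related asynchronous dynamics are studied in~\cite{ANP}. Our parameter $\rho$ is built from separators of small capacity, in the spirit of Poincar\'e profiles~\cite{HMT}. The protocol draws on the recursion of nested dissection~\cite{George} and on Creutz's idea of a demon that carries energy around a lattice~\cite{Creutz}. Here the energy has to be carried by the agents' own positions.

\emph{Statement of contributions:}
For single-integrator consensus with speed promises, we show that pointwise certificates cost between $1/(4\lambda)$ and $5/\lambda$ accesses per agent on every connected undirected graph. No design within this class improves on taking turns to average by more than a constant factor.

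Our main result is that on bounded-degree graphs net certificates cost $\sqrt\rho$, up to powers of $\log N$. For planar graphs of bounded degree, $\rho$ is comparable to the largest effective resistance. For grids of fixed dimension at least two the cost is polylogarithmic, far below the accelerated order $\lambda^{-1/2}$. We also show that promises are needed for this result: on a path they reduce the cost from $\Theta(N)$ to $\sqrt N$, up to logarithms. The protocol behind the $\sqrt\rho$ bound first gathers the initial state through the cloud and then follows an exactly computed plan. It identifies the limit for this class of certificates, and it is not a robust local feedback law.

\section{Problem Statement}

There are $N\ge3$ agents with dynamics
\[
\dot x_i(t)=u_i(t),\qquad x_i\in\mathbb R,
\]
on a connected, undirected, unweighted graph $\GG$. Agent $i$ has neighbor set $\NN_i$ and degree $d_i$. Let $\Delta=\max_i d_i$ and $D=\operatorname{diag}(d_i)$, and let $L$ be the Laplacian. The \emph{energy} of a vector and the disagreement function are
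\[
Q(x)=x^TLx=\sum_{\text{edges }ij}(x_i-x_j)^2,\qquad V(x)=\tfrac12Q(x).
\]
Note that $\sqrt Q$ is a seminorm, and that applying a $1$-Lipschitz function to all entries does not increase $Q$. As in~\cite{BNP}, write $\dot V=\sum_i\dot V_i$, where
\[
\dot V_i=u_i\sum_{j\in\NN_i}(x_i-x_j)
\]
is the \emph{contribution} of agent $i$.

\subsection{Cloud communication model}

We use the model of~\cite{BNP}. The cloud keeps one record per agent (Table~\ref{ta:record}) and performs no computation. Accesses are instantaneous, and simultaneous accesses are served in some order. At an access, an agent reads its neighbors' records and rewrites its own. The interval until its next access is a \emph{dive}. During a dive the control is constant until a finite expiration time and zero afterwards. Agents are at rest before their first accesses, whose times appear in the initial records.

\begin{table}[ht]
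\centering\small
\begin{tabular}{|cl|}
\hline
$t_i^{\mathrm{last}},\ x_i(t_i^{\mathrm{last}})$ & Time and position at the latest access\\
$u_i,\ t_i^{\mathrm{expire}}$ & Control for the current dive and its expiration time\\
$\tnext_i$ & Time of the next access, possibly $\infty$\\
$M_i\in(0,\infty]$ & Promised bound on the speed in later dives\\
optional data & Any further finite list of numbers\\
\hline
\end{tabular}
\caption{The record of agent $i$.}\label{ta:record}
\end{table}

A promise binds its author until every neighbor has read a newer one. For a given dive of agent $i$, a motion of its neighbors is \emph{admissible} if it agrees with the records read at the start of the dive. That is, each $j\in\NN_i$ follows its posted control until $\tnext_j$ and has speed at most $M_j$ afterwards.

\begin{definition}
A dive of agent $i$ over $[t,t']$ is \emph{pointwise certified} if $\dot V_i\le0$ throughout the dive for every admissible motion. It is \emph{net certified} if
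\[
\int_t^s\dot V_i(\tau)\,d\tau\le0\qquad\text{for all }s\in[t,t']
\]
for every admissible motion. A protocol has either property if all its dives do.
\end{definition}

In the notation of~\cite{BNP}, these conditions say that the control expires no later than $T_i^\star$ and $T_i^{\mathrm{total}}$, respectively. The algorithm of that paper is designed to be net certified, and to be pointwise certified when its parameters $\sigma_i$ are zero.

\begin{problem}
Let $\Kpt(\GG)$ be the least $K$ for which some pointwise certified protocol, from every initial state, brings the agents to rest at a state with $V\le V(x(0))/4$ using at most $K$ accesses per agent. Define $\Knet(\GG)$ in the same way for net certified protocols. Protocols may depend on $\GG$. Determine $\Kpt$ and $\Knet$.
\end{problem}

Two accesses per agent, made at rest, tell everyone the initial state. The agents copy data up a rooted spanning tree and then down again, at times fixed in advance. Without a certificate they could then move straight to a common point. Thus $\Kpt$ and $\Knet$ measure the cost of the certificate itself.

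\section{Access Bounds and Protocol Design}

Let $\lambda\in(0,2]$ be the smallest nonzero eigenvalue of $D^{-1}L$. Write $\langle x,y\rangle_D=x^TDy$, with norm $\|\cdot\|_D$. Expansion in eigenvectors gives
\begin{equation}\label{eq:residual}
\lambda Q(x)\le\sum_i (Lx)_i^2/d_i .
\end{equation}
Cauchy--Schwarz along a path gives
\begin{equation}\label{eq:range}
\max_{i,j}|x_i-x_j|\le\sqrt{NQ(x)} .
\end{equation}
Since $\sum_i d_i\le N^2$, it follows that $\lambda\ge N^{-3}$.

For disjoint nonempty vertex sets $A,B$, the effective conductance is
\[
\capa(A,B)=\min\{Q(f): f=0\text{ on }A,\ f=1\text{ on }B\}.
\]
It is symmetric, increasing in both sets, and at most $N^2/2$. A minimizer can be taken with values in $[0,1]$. We write $\clip(s)=\min(1,\max(0,s))$. Fix any $\delta\in(0,1/4]$. Constants in $O(\cdot)$ in this section and in the appendices depend only on $\delta$.

\begin{definition}
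The \emph{cohesion} of a vertex set $U$ with $|U|\ge2$ is
\[
c(U)=\min\{\capa(A,B): A,B\subset U\text{ disjoint},\ |A|,|B|\ge\delta|U|\},
\]
and $c(\{i\})=d_i$. The \emph{cohesion ratio} of $\GG$ is
\[
\rho=\max_{U,U'}\frac{\min\{c(U),c(U')\}}{\capa(U,U')},
\]
where the maximum is over disjoint nonempty vertex sets.
\end{definition}

The ratio is large when two groups are each hard to split but are weakly connected to one another. Taking singletons shows that $\rho\ge1$. With $\vol U=\sum_{i\in U}d_i$, indicator functions give $c(U)\le\vol U$. The inequality $Q(f)\ge\lambda\min_s\|f-s\mathbf 1\|_D^2$ gives $\capa(U,U')\ge\frac\lambda2\min(\vol U,\vol U')$. Hence $\rho\le2/\lambda$.

Both lower bounds use the fact that a speed promise allows its author to stop. Number the accesses of an execution in order. In the \emph{$m$th halted execution}, the first $m$ dives are carried out and the agents make no other moves. Let $y^m$ be its final state, so that $y^0=x(0)$. Each of these $m$ dives sees an admissible motion of its neighbors, so its certificate remains valid. For a net certified protocol, summing the contributions gives
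\begin{equation}\label{eq:halt}
Q(y^m)\le Q(x(0))\qquad\text{for all }m.
\end{equation}
Moreover, $y^m$ differs from $y^{m-1}$ only at the agent making the $m$th access. For a protocol that never terminates, our lower bounds apply to the states $y^m$.

\subsection{Pointwise certificates}

\begin{proposition}\label{prop:pt}
Let $Lv=\lambda Dv$ with $\|v\|_D=1$, and let $x(0)=v$. If a halted execution of a pointwise certified protocol has at most $K$ accesses per agent, then
\[
\|x(t)-v\|_D\le2\lambda K\qquad\text{for all }t.
\]
Furthermore, $1/(4\lambda)\le\Kpt\le5/\lambda$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:pt}.\end{proof}

\subsection{A lower bound for net certificates}

By~\eqref{eq:halt}, most members of a cohesive group are close together in every state $y^m$. The group can therefore travel only by many short steps.

\begin{proposition}\label{prop:lower}
On every connected graph, $\Knet\ge\sqrt\rho/(48\log_2N)$.
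\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The rest of this section shows that on bounded-degree graphs there is no other obstruction, up to logarithms.

\subsection{Passing energy between neighbors}

An agent that moves alone without changing $V$ can only reflect itself through the average of its neighbors. Two neighbors whose moves overlap in time can do much more, and promises allow them to certify the overlap.

\begin{proposition}\label{prop:pair}
Let $i,j$ be neighbors. Suppose that $x'$ differs from $x$ only at $i$ and $j$, and that $Q(x')\le Q(x)$. Then a net certified schedule takes the agents from rest at $x$ to rest at $x'$. It uses $O(\Delta)$ accesses by $i$ and $j$, $O(1)$ accesses by each of their other neighbors, and no further accesses.
\end{proposition}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

We use these pair moves to store released energy in the displacement of one agent and to carry it to where it is needed.

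\begin{definition}
A \emph{tour} is a finite sequence of pairs $(i_s,z^s)$, consisting of the vertex that holds a token and a vector in $\mathbb R^N$. Each step either moves the token to a neighbor and keeps the vector, or keeps the token and changes the vector at the token's vertex only. The tour is \emph{closed} if the token ends where it began. Its \emph{load} is the largest number of times the token enters any one vertex.
\end{definition}

\begin{proposition}\label{prop:token}
Suppose that a tour $(i_s,z^s)_{s=0}^T$ has load $J$, that $x$ differs from $z^0$ only at $i_0$, and that $Q(z^s)\le Q(x)$ for all $s$. Then a net certified schedule takes $x$ to $z^T$ with $O(\Delta(J+1))$ accesses per agent.
\end{proposition}
\begin{proof}
We keep the physical state in the form $x^s=z^s+b_se_{i_s}$ with $Q(x^s)=Q(x)$, where $e_i$ is a coordinate vector and $x^0=x$. A change at the token's vertex is absorbed into $b_s$ and requires no motion.

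When the token moves, the function $b\mapsto Q(z^{s+1}+be_{i_{s+1}})$ is at most $Q(x)$ at $b=0$ and tends to infinity. So a suitable $b_{s+1}$ exists. The states $x^s$ and $x^{s+1}$ differ only at two neighbors and have equal energy, and Proposition~\ref{prop:pair} joins them. One last application takes $x^T$ to $z^T$. Each agent takes part in $O(J+1)$ pair moves and is adjacent to $O(\Delta(J+1))$ of them.
\end{proof}

Note that $Q(z^s)$ may rise and fall. It only has to stay below $Q(x)$.

\subsection{Routing the token}

We need to build a given vector one entry at a time, with small load and small intermediate energy. Finishing each vertex in a single visit would create a sharp boundary between finished and unfinished vertices. We use gradual cutoffs instead, and shift them randomly so that each vertex lies in few transition regions. Put $H=\lceil\delta^{-1}\ln N\rceil$, and let $\hat c(S)$ be the largest cohesion of a nonempty subset of $S$, with $\hat c(\emptyset)=0$.

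\begin{proposition}\label{prop:sweep}
Let $g\in[0,a]^N$ vanish outside $S$. From any starting vertex there is a closed tour from $0$ to $g$ with load $O(\Delta\log^2N)$, all of whose vectors have energy at most $Q(g)+4H^3a^2\hat c(S)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sweep}.\end{proof}

Next we choose the meeting point so that the most cohesive groups travel least.

\begin{proposition}\label{prop:layers}
Let $Q(z)=1$ and $\Lambda=4H^{3/2}\sqrt\rho$. There is a number $z_*$ such that, from any starting vertex, some closed tour from $0$ to $z-z_*\mathbf 1$ has load $O(\Delta\log^3N)$ and has $\sqrt Q\le\Lambda$ throughout.
\end{proposition}
\begin{proof}
Let $z_*$ be the smallest entry of $z$ with $\hat c(\{z>z_*\})\le\hat c(\{z\le z_*\})$. The largest entry qualifies, so $z_*$ exists. We also have $\hat c(\{z<z_*\})\le\hat c(\{z\ge z_*\})$, either because the first set is empty or because the preceding entry does not qualify. Translate so that $z_*=0$.

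For $a>0$, let $U\subset\{z\ge a\}$ be nonempty. By the choice of $z_*$, some $U'\subset\{z\le0\}$ has $c(U')\ge c(U)$. The test function $\clip(z/a)$ gives $\capa(U,U')\le a^{-2}$. The definition of $\rho$, and the same argument for $-z$, yield
\begin{equation}\label{eq:tails}
a^2\hat c(\{z\ge a\})\le\rho,\qquad a^2\hat c(\{z\le-a\})\le\rho .
\end{equation}

Let $a_k=2^k/N$. Split the positive part $z^+$ into the layers
\[
\min(z^+,a_0),\qquad \min(z^+,a_{k+1})-\min(z^+,a_k)\quad(k\ge0).
\]
By~\eqref{eq:range}, only $O(\log N)$ layers are nonzero. Each has energy at most $1$. The first has height at most $1/N$, and every cohesion is at most $N^2$. The layer with index $k$ has height at most $a_k$ and vanishes outside $\{z\ge a_k\}$. By~\eqref{eq:tails} and $\rho\ge1$, Proposition~\ref{prop:sweep} builds each layer with energy at most $1+4H^3\rho$.

Add these layers in order, and then subtract the layers of $z^-$ in order. The sum of the completed layers is always a $1$-Lipschitz function of $z$. Hence every intermediate vector has $\sqrt Q\le1+\sqrt{1+4H^3\rho}\le\Lambda$.
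\end{proof}

Algorithm~\ref{alg} runs scaled copies of this tour. Each copy releases energy, which permits a larger copy next time. All choices are made by a fixed deterministic rule, so all agents compute the same schedule.

\begin{algorithm}[ht]
\caption{Net certified consensus}\label{alg}
\small
\begin{algorithmic}[1]
\State learn $x=x(0)$ through two accesses at rest
\State place the token at a vertex $i_0$ that maximizes $(Lx)_i^2/d_i$
\State let $z$ be $x$ with entry $i_0$ replaced by the average over $\NN_{i_0}$
\State start a tour at $(i_0,z)$
\If{$Q(z)>0$}
\State choose units and origin so that $Q(z)=1$ and $z_*=0$
\State let $(i_s,p^s)$ be the closed tour of Proposition~\ref{prop:layers} starting at $i_0$
\State set $\beta=\sqrt{Q(x)}$ and $\kappa=1$
\While{$\kappa>0$}
\State set $\eta=\min\{\kappa,(\beta-\kappa)/\Lambda\}$
\State append $(i_s,\kappa z-\eta p^s)_s$ to the tour, and replace $\kappa$ by $\kappa-\eta$
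\EndWhile
\EndIf
\State follow the schedule that Proposition~\ref{prop:token} gives for the tour
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For each $\delta\in(0,1/4]$ there is a constant $C_\delta$ such that every connected graph with $N\ge3$ vertices and maximum degree $\Delta$ satisfies
\[
\frac1{4\lambda}\le\Kpt\le\frac5\lambda,
\qquad
\frac{\sqrt\rho}{48\log_2N}\le\Knet\le C_\delta\,\Delta^2\sqrt\rho\,(\log N)^{11/2}.
\]
The lower bounds hold even if all agents are given $x(0)$. Algorithm~\ref{alg}, which uses $\GG$ and exact arithmetic, is net certified and reaches exact consensus within the last bound on accesses per agent.
\end{theorem}
\begin{proof}
The proofs of Propositions~\ref{prop:pt} and~\ref{prop:lower} place no restriction on what the agents know. It remains to analyze Algorithm~\ref{alg}.

By~\eqref{eq:residual} and the choice of $i_0$,
\[
Q(z)=Q(x)-(Lx)_{i_0}^2/d_{i_0}\le(1-\lambda/N)\,Q(x).
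\]
If $Q(z)=0$, the tour has no steps and Proposition~\ref{prop:token} applies at once. Otherwise $1/\beta\le1-\lambda/(2N)$, so $\beta>1$ and $\beta/(\beta-1)\le2N/\lambda\le2N^4$.

Every vector appended in the loop satisfies
\[
\sqrt{Q(\kappa z-\eta p^s)}\le\kappa+\eta\Lambda\le\beta=\sqrt{Q(x)} .
\]
A pass goes from $\kappa z$ to $(\kappa-\eta)z$ and returns the token to $i_0$. Every pass except the last multiplies $\beta-\kappa$ by $1+1/\Lambda$. This quantity starts at $\beta-1$ and never exceeds $\beta$. The number of passes is therefore at most
\[
1+\frac{\ln(2N^4)}{\ln(1+1/\Lambda)}=O(\sqrt\rho\,\log^{5/2}N).
\]
The complete tour ends at the zero vector and has load $O(\Delta\sqrt\rho\log^{11/2}N)$. Proposition~\ref{prop:token} gives the result.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:lower} uses the certificate only through~\eqref{eq:halt}. That condition says merely that halting never leaves the team with more disagreement than it began with. So on bounded-degree graphs, up to logarithms, the agent-by-agent certificate of~\cite{BNP} costs no more than any other way of guaranteeing this global property.
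\end{remark}

\begin{remark}
The schedule is finite, so it has no Zeno behavior and needs no dwell time. Certificates are unchanged when time and promises are rescaled together. Once the plan has been computed, it can therefore be slowed down to respect any speed limit.
\end{remark}

\section{Examples}

In this section we evaluate $\rho$ for standard networks. The notation $\widetilde\Theta$ hides powers of $\log N$. Let $R=\max_{i\ne j}1/\capa(\{i\},\{j\})$ be the largest effective resistance.

\begin{corollary}\label{cor}
\emph{(a)} If $\GG$ is planar and $\delta=1/20$, then $R\le\rho\le128\Delta R$. Hence $\Knet=\widetilde\Theta(\sqrt R)$ on planar graphs of bounded degree.

\emph{(b)} If $\GG$ is the grid $\{1,\dots,n\}^d$ with $d\ge3$ and $\delta=5^{-d}/2$, then $\rho$ is bounded by a constant depending only on $d$. Hence $\Knet=O_d(\log^{11/2}N)$.
\end{corollary}
\begin{proof}
In both parts, if $\delta|U|\le1$ then $c(U)\le\Delta$. For singletons this is the definition, and otherwise we separate one vertex from the rest of $U$.

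(a) Singletons give $\rho\ge R$. Since $\capa(U,U')\ge1/R$ always holds, it suffices to show that $c(U)\le128\Delta$ when $\delta|U|>1$. We use an area argument of the kind in~\cite{ST}. By Koebe's theorem (see~\cite{ST}), there are disks $D_i$ in the plane, of radii $r_i$ and with disjoint interiors, such that neighbors have tangent disks.

Let $B(o,r)$ be a smallest closed disk containing the centers of at least $\delta|U|$ members of $U$. Then $r>0$. The disk $B(o,2r)$ is covered by $16$ disks of radius $r/\sqrt2$, so at least $|U|/5$ of the centers lie outside it. The function $f(p)=\clip(|p-o|/r-1)$, evaluated at the centers, is therefore a test function for $c(U)$.

Put $s_i=\min(r_i,r)$. The oscillation $\omega_i$ of $f$ on $D_i$ is at most $2s_i/r$, and it is zero unless $D_i$ meets $B(o,2r)$. In that case $D_i\cap B(o,4r)$ contains a disk of radius $s_i$. Comparing areas gives $\sum_i\omega_i^2\le64$. By tangency,
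\[
Q(f)\le\sum_{\text{edges }ij}(\omega_i+\omega_j)^2\le128\Delta .
\]

(b) Write $C$ for constants depending only on $d$. We use the Sobolev inequality $\|g\|_{2d/(d-2)}^2\le CQ(g)$, valid when $g$ vanishes on at least half of the grid. It is the standard consequence of the isoperimetric bound $|\partial S|\ge |S|^{1-1/d}/C$ for $|S|\le N/2$~\cite{BL}.

Let $h\in[0,1]^N$ equal $1$ on $U$ and $0$ on $U'$, with $Q(h)=\capa(U,U')$. After exchanging $U$ and $U'$ if necessary, $h\le1/2$ on at least half of the grid. Then $g=(2h-1)^+$ equals $1$ on $U$ and satisfies $1/C\le Q(g)\le4\capa(U,U')$. It suffices to prove $c(U)\le CQ(g)$, and we may assume $\delta|U|>1$.

Let $B(o,r)$ be a smallest $\ell^\infty$ ball of $\mathbb Z^d$, with integer radius $r\ge1$, containing at least $\delta|U|$ points of $U$. The ball $B(o,2r)$ is covered by $5^d$ balls of radius $r-1$, so at least half of $U$ lies outside it. Thus $f_p=g_p\clip(2-\|p-o\|_\infty/r)$ is a test function for $c(U)$. The H\"older and Sobolev inequalities give
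\[
Q(f)\le2Q(g)+\frac C{r^2}\sum_{p\in B(o,2r)}g_p^2\le2Q(g)+C\|g\|_{2d/(d-2)}^2\le CQ(g).\qedhere
\]
\end{proof}

Table~\ref{ta:examples} combines these results with the standard values of $\lambda$ and $R$. For its last row, take $U$ and $U'$ to be the two expanders, of equal size and bounded degree. Their cohesions are $\Omega(N)$ and $\capa(U,U')=1$. Together with $\rho\le2/\lambda=O(N)$, this gives $\rho=\Theta(N)$. So in the worst case net certificates cannot beat the order $\lambda^{-1/2}$ by more than a logarithm.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Network & $\Kpt$ & $\Knet$\\
\hline
Path & $\Theta(N^2)$ & $\widetilde\Theta(\sqrt N)$\\
Grid of fixed dimension $d\ge2$ & $\Theta(N^{2/d})$ & $O(\log^6N)$\\
Complete binary tree & $\Theta(N)$ & $O(\log^6N)$\\
Two expanders joined by an edge & $\Theta(N)$ & $\widetilde\Theta(\sqrt N)$\\
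\hline
\end{tabular}
\caption{Optimal numbers of accesses per agent.}\label{ta:examples}
\end{table}

The path also isolates the value of promises.

\begin{proposition}
On the path with $N$ vertices, suppose that $M_i=\infty$ always. Then the optimal cost of a net certified protocol lies between $(N-1)/8$ and $N-1$.
\end{proposition}
\begin{proof}
If an agent keeps moving after a neighbor's next access, some admissible motion makes its contribution arbitrarily large. Hence neighbors never move at the same time, and no move, taken by itself, increases $V$.

Start from $x_i=i$ and let $g_i=x_{i+1}-x_i$. A move by an interior agent preserves the sum of its two differences and does not increase the sum of their squares. A move by an end agent does not increase the magnitude of its one difference. So $|g_i|\le1$ always, and an end agent moves by at most $2$ per access. If $Q\le(N-1)/4$, then $|x_N-x_1|\le(N-1)/2$. With $K$ accesses per agent this requires $4K\ge(N-1)/2$.

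Conversely, let agents $2,\dots,N-1$ in turn reflect through their neighbors' average, and then let agent $N$ move to $x_{N-1}$. This sweep is net certified and sends $(g_1,\dots,g_{N-1})$ to $(g_2,\dots,g_{N-1},0)$. After $N-1$ sweeps the agents agree.
\end{proof}

\section{Conclusion}

We have determined the cost of two Lyapunov certificates for cloud-based consensus of single integrators. The pointwise certificate costs $\Theta(1/\lambda)$ accesses per agent on every graph. On bounded-degree graphs the net certificate costs $\widetilde\Theta(\sqrt\rho)$, which is polylogarithmic on binary trees and on grids of fixed dimension at least two. On a path, the cost is of order $N^2$ with pointwise certificates, $N$ with net certificates alone, and $\sqrt N$ up to logarithms when promises are added.

We do not know whether the factor $\Delta^2$ can be removed, or whether a local feedback rule with short records can approach $\sqrt\rho$. Our protocol conserves energy exactly, moves at most two agents at a time and does not preserve the average. The effects of disturbances and deadlines on the optimal cost also remain open.

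\begin{thebibliography}{99}\small

\bibitem{BNP} S.~L. Bowman, C.~Nowzari, and G.~J. Pappas, ``Coordination of multi-agent systems via asynchronous cloud communication,'' arXiv:1701.03508, 2017.

\bibitem{survey} C.~Nowzari, E.~Garcia, and J.~Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol.~105, 2019.

\bibitem{Adaldo15} A.~Adaldo, D.~Liuzza, D.~V. Dimarogonas, and K.~H. Johansson, ``Control of multi-agent systems with event-triggered cloud access,'' in \emph{European Control Conference}, 2015.

\bibitem{NP} C.~Nowzari and G.~J. Pappas, ``Multi-agent coordination with asynchronous cloud access,'' in \emph{American Control Conference}, 2016.

\bibitem{Adaldo18} A.~Adaldo, D.~Liuzza, D.~V. Dimarogonas, and K.~H. Johansson, ``Cloud-supported formation control of second-order multiagent systems,'' \emph{IEEE Trans. Control of Network Systems}, vol.~5, 2018.

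\bibitem{team} C.~Nowzari and J.~Cort\'es, ``Team-triggered coordination for real-time control of networked cyber-physical systems,'' \emph{IEEE Trans. Automatic Control}, vol.~61, 2016.

\bibitem{OT} A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.

\bibitem{Olshevsky} A.~Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186, 2014.

\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' arXiv:1702.08704, 2017.

\bibitem{Even} M.~Even, H.~Hendrikx, and L.~Massouli\'e, ``Asynchrony and acceleration in gossip algorithms,'' arXiv:2011.02379, 2020.

\bibitem{Young} D.~Young, ``Iterative methods for solving partial difference equations of elliptic type,'' \emph{Trans. Amer. Math. Soc.}, vol.~76, 1954.

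\bibitem{Varga} R.~S. Varga, ``Orderings of the successive overrelaxation scheme,'' \emph{Pacific J. Math.}, vol.~9, 1959.

\bibitem{BM} L.~Barenboim and T.~Maimon, ``Deterministic logarithmic completeness in the distributed sleeping model,'' in \emph{International Symposium on Distributed Computing}, 2021.

\bibitem{overhang} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick, ``Maximum overhang,'' \emph{Amer. Math. Monthly}, vol.~116, 2009.

\bibitem{FPR} L.~Florescu, Y.~Peres, and M.~Z. R\'acz, ``Optimal control for diffusions on graphs,'' arXiv:1703.09892, 2017.

\bibitem{ANP} G.~Amir, F.~Nazarov, and Y.~Peres, ``Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$,'' arXiv:2508.19411, 2025.

\bibitem{HMT} D.~Hume, J.~M. Mackay, and R.~Tessera, ``Poincar\'e profiles of groups and spaces,'' arXiv:1707.02151, 2017.

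\bibitem{George} A.~George, ``Nested dissection of a regular finite element mesh,'' \emph{SIAM J. Numer. Anal.}, vol.~10, 1973.

\bibitem{Creutz} M.~Creutz, ``Microcanonical Monte Carlo simulation,'' \emph{Phys. Rev. Lett.}, vol.~50, 1983.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, ``Spectral partitioning works: planar graphs and finite element meshes,'' \emph{Linear Algebra Appl.}, vol.~421, 2007.

\bibitem{BL} B.~Bollob\'as and I.~Leader, ``Edge-isoperimetric inequalities in the grid,'' \emph{Combinatorica}, vol.~11, 1991.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:pt}}\label{app:pt}

\emph{A comparison sequence.}
Set $w^0=0$. If agent $i$ makes the $m$th access, obtain $w^m$ from $w^{m-1}$ by setting
\begin{equation}\label{eq:w}
w_i^m=\frac1{d_i}\sum_{j\in\NN_i}w_j^{m-1}+\lambda|v_i|
\end{equation}
and keeping the other entries. By induction the sequence is entrywise nondecreasing, because the old value of $w_i$ is either zero or the same expression evaluated earlier.

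We claim that $|x_j(t)-v_j|\le w_j^m$ for all $j$ and $t$ in the $m$th halted execution. This is clear for $m=0$. Passing from $m-1$ to $m$ changes only the path of agent $i$, and only from its access onward. The average of $v$ over $\NN_i$ is $(1-\lambda)v_i$. By the induction hypothesis and~\eqref{eq:w}, the average position of $i$'s neighbors always lies in $[v_i-w_i^m,v_i+w_i^m]$. Agent $i$ starts its dive in this interval. Since $\dot V_i\le0$, it cannot move up while above that average or down while below it. So it stays in the interval, and the claim follows.

\emph{The size of $w$.}
Update~\eqref{eq:w} minimizes
\[
\Phi(w)=Q(w)-2\lambda\sum_jd_j|v_j|w_j
\]
over the $i$th entry, and lowers $\Phi$ by $\|w^m-w^{m-1}\|_D^2$. Let $w$ be the final vector. Each of its entries is a sum of at most $K$ increments, so Cauchy--Schwarz gives
\[
\|w\|_D^2\le K\sum_m\|w^m-w^{m-1}\|_D^2=-K\Phi(w)\le2\lambda K\|w\|_D .
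\]
Thus $\|x(t)-v\|_D\le\|w\|_D\le2\lambda K$, and $\langle x(t),v\rangle_D\ge1-2\lambda K$. Since $Q(x)\ge\lambda\langle x,v\rangle_D^2$ and $Q(v)=\lambda$, reaching $Q\le\lambda/4$ requires $K\ge1/(4\lambda)$.

\emph{The upper bound.}
Let the agents take turns, each moving to the average of its neighbors and stopping before the next access. These dives are pointwise certified. Suppose that one sweep takes $x$ to $x'=x+s$. Then $Q(x)-Q(x')=\|s\|_D^2$. Also, $-(Lx')_i$ is the sum of $s_j$ over those neighbors $j$ that move after $i$. By~\eqref{eq:residual} and Cauchy--Schwarz,
\[
\lambda Q(x')\le\sum_i\sum_{j\in\NN_i}s_j^2=Q(x)-Q(x').
\]
Each sweep therefore divides $Q$ by at least $1+\lambda$. Since $\lambda\le2$, the number of sweeps needed is at most $\lceil\ln4/\ln(1+\lambda)\rceil\le5/\lambda$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $U,U'$ attain $\rho$. Choose $x(0)$ equal to $1$ on $U$ and $0$ on $U'$, with energy $E=\capa(U,U')\le N^2/2$. Put $h=\rho^{-1/2}$, so that $E\le h^2c(U)$ and $E\le h^2c(U')$.

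Run an optimal protocol $r=\lceil\log_4(2N^3)\rceil\le3\log_2N$ times in succession, and put $K=r\Knet\ge1$. By~\eqref{eq:halt}, we obtain a sequence of vectors of energy at most $E$. Consecutive vectors differ in at most one entry, and each entry changes at most $K$ times. The last vector has energy at most $4^{-r}E$, so by~\eqref{eq:range} its entries differ by at most $1/2$. We show that
\begin{equation}\label{eq:stay}
\text{some agent in $U$ ends at a value at least }1-4Kh .
\end{equation}

If $U=\{i\}$, a change of size $s$ at $i$ satisfies $\sqrt{d_i}\,|s|\le2\sqrt E$ by the triangle inequality. Hence $|s|\le2h$, and~\eqref{eq:stay} follows.

Otherwise let $n=|U|\ge2$ and $k=\lceil\delta n\rceil$. Then $2k\le n$ and $n-2(k-1)>n/2$. For a vector $y$ in the sequence, let $b(y)$ be its $k$th smallest entry on $U$, and let $B(y)$ be its $k$th largest. If $B(y)>b(y)$, then $\clip\big((y-b(y))/(B(y)-b(y))\big)$ is a test function for $c(U)$. Therefore
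\[
0\le B(y)-b(y)\le h .
\]
This has two consequences.

First, if $y,y'$ are consecutive, then $b(y')$ is at most the $(k+1)$st smallest entry of $y$ on $U$, which is at most $B(y)$. By symmetry, $|b(y')-b(y)|\le h$.

Second, if $b(y')<b(y)-h$ for any two vectors in the sequence, then $B(y')<b(y)$. All but at most $k-1$ agents of $U$ have $y_i\ge b(y)$, and all but at most $k-1$ have $y_i'\le B(y')$. So more than $n/2$ agents of $U$ have different entries in $y$ and $y'$.

Initially $b=1$. End a stage whenever $b$ first falls more than $h$ below its value at the start of that stage. A completed stage lowers $b$ by at most $2h$ and contains more than $n/2$ changes in $U$. There are at most $nK$ such changes in all, so at most $2K-1$ stages are completed. The final value of $b$ is at least $1-2h(2K-1)-h$, which proves~\eqref{eq:stay}.

Applying the same argument to the vectors $\mathbf 1-y$, some agent in $U'$ ends at a value at most $4Kh$. Hence $1-8Kh\le1/2$, that is, $r\Knet\ge\sqrt\rho/16$. \qed

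\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

Keep all other agents at rest. Since $\GG$ is connected and $N\ge3$, we have $d_id_j\ge2$. Define $\gamma\in[1/\Delta,\pi/4]$ by $\sin\gamma=(d_id_j)^{-1/2}$. Let $(x_i^*,x_j^*)$ minimize $V$ over the two free entries, and put
\[
\xi=\sqrt{d_i}\,(x_i-x_i^*),\qquad\zeta=\sqrt{d_j}\,(x_j-x_j^*).
\]
Up to an additive constant, $V=\frac12(\xi^2+\zeta^2-2\xi\zeta\sin\gamma)$, and
\[
\dot V_i=\dot\xi\,(\xi-\zeta\sin\gamma),\qquad\dot V_j=\dot\zeta\,(\zeta-\xi\sin\gamma).
\]

In a \emph{solo move}, one agent moves while its neighbors are at rest and make no accesses. Its accumulated contribution is the change in $V$, which is convex in time. The move is therefore net certified if $V$ is no larger at the end than at the start. We make solo moves slowly enough to respect all earlier promises.

The line through $x'$ in direction $e_i$ meets the level set $\{V=V(x)\}$, and a solo move leads from there to $x'$. So it suffices to join any two points of this level set. It is an ellipse, possibly a single point, with parametrization
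\[
\xi=A\cos\psi,\qquad\zeta=A\sin(\psi+\gamma).
\]

\emph{Reflections.}
Solo moves by $j$ and by $i$ realize the involutions $\psi\mapsto-\psi$ and $\psi\mapsto\pi-2\gamma-\psi$. Modulo $\pi$ these are the reflections about $0$ and $-\gamma$, and their compositions translate by $\pm2\gamma$. Thus $O(1/\gamma)=O(\Delta)$ solo moves bring any angle into $[-2\gamma,0]+\pi\mathbb Z$. At most one more reflection brings it into $F+\pi\mathbb Z$, where $F=[-2\gamma,-\gamma]$. These moves can also be reversed. It remains to join any two angles in $F+\pi\mathbb Z$.

\emph{An overlapping move.}
We show how to realize
\begin{equation}\label{eq:gate}
\chi+\alpha\ \longmapsto\ \chi-\alpha+\pi\qquad\text{for }\chi\in F+\pi\mathbb Z,\ |\alpha|\le\gamma/2 .
\end{equation}
Any two angles in $F+\pi\mathbb Z$ are joined modulo $2\pi$ by one such move, preceded if necessary by one with $\alpha=0$.

The displacements of $\xi$ and $\zeta$ in~\eqref{eq:gate} are
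\[
p=-2A\cos\alpha\cos\chi,\qquad q=-2A\cos\alpha\sin(\chi+\gamma).
\]
On $F$ we have $\cos\chi\ge0\ge\sin(\chi+\gamma)$, and a shift by $\pi$ changes both signs. So $pq\le0$. If $pq=0$, a solo move suffices. Assume now that $pq<0$. The midpoints of the two displacements are $\bar\xi=-A\sin\alpha\sin\chi$ and $\bar\zeta=A\sin\alpha\cos(\chi+\gamma)$. Hence
\begin{equation}\label{eq:mid}
\bar\xi-\bar\zeta\sin\gamma=-A\sin\alpha\cos\gamma\sin(\chi+\gamma)=\frac q2\cos\gamma\tan\alpha .
\end{equation}

Put $\theta=|\tan\alpha|/\tan\gamma\in[0,1)$. Call $i$ the leader if $\alpha\le0$, and call $j$ the leader otherwise. The leader accesses the cloud at time $0$ and moves at constant velocity over $[0,1]$. The other agent, the follower, accesses it at time $\theta$ and moves at constant velocity over $[\theta,1]$. If $\theta=0$, the leader is served first. There are no other accesses in $[0,1]$.

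The average of $\zeta$ during $i$'s motion is $\bar\zeta-\theta q/2$ if $i$ leads, and $\bar\zeta+\theta q/2$ if $i$ follows. In both cases it equals $\bar\zeta+(q/2)\tan\alpha/\tan\gamma$. By~\eqref{eq:mid},
\[
\int_0^1\dot V_i\,dt=p\Big(\bar\xi-\bar\zeta\sin\gamma-\frac q2\cos\gamma\tan\alpha\Big)=0 .
\]
Since $V$ has the same value at both ends, the integral of $\dot V_j$ is also zero. Because $\dot\xi\dot\zeta\le0$, each agent's contribution is increasing in time while that agent moves. Its accumulated contribution is thus convex and zero at both ends of its motion, and hence nonpositive throughout.

\emph{Certification.}
Before the move, $i$ and $j$ access the cloud at rest and post their speeds in the move as promises. Then every neighbor of either agent, including $i$ and $j$, makes an access at rest. This releases both agents from their older promises, at a cost of $O(1)$ accesses per agent involved. Throughout, each agent announces as $\tnext$ its next access in the planned schedule.

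The follower knows the motions of all its neighbors up to time $1$, so the calculation above certifies its dive. The leader is uncertain only about the follower's motion after time $\theta$. At each instant the leader's contribution is largest if the follower has traveled at its full promised speed in the direction opposite to the leader. Since $pq<0$, that is the follower's actual motion. So the leader's dive is also net certified. Both controls expire at time $1$, after which both contributions vanish. \qed

\section{Proof of Proposition~\ref{prop:sweep}}\label{app:sweep}

For each $U\subset S$ with $|U|\ge2$, fix $f^U\in[0,1]^N$ with $Q(f^U)\le\hat c(S)$ that equals $0$ on at least $\delta|U|$ points of $U$ and $1$ on at least $\delta|U|$ points of $U$.

\emph{The recursion.}
We define a procedure $\textsc{Raise}(P,u)$. It is called when the token is in a connected set $P$ and the current vector $\ell$ satisfies $0\le\ell\le u\le a$, with $\ell=u$ outside $P$. It changes the vector to $u$ and returns the token to its starting point.

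The token walks around a spanning tree of $P$, crossing each tree edge twice. When it first reaches a connected component $U$ of $\{\ell\ne u\}$, it interrupts the walk to \emph{treat} $U$. Let $\ell'$ be the vector at that moment, and let $u'$ equal $u$ on $U$ and $\ell'$ elsewhere. If $|U|=1$, change the one entry. Otherwise choose $k\in\{0,\dots,2H-1\}$ uniformly, independently of all other choices, and set
\[
\phi=a\clip(2Hf^U-k),\qquad m=\min\{u',\max\{\ell',\phi\}\},
\]
entry by entry. Then call $\textsc{Raise}(U,m)$, followed by $\textsc{Raise}(U,u')$. These calls are legitimate because $\ell'\le m\le u'$, with equality outside $U$.

The tour is $\textsc{Raise}(\{1,\dots,N\},g)$, started from the zero vector. Every treated set lies in $S$.

\emph{Depth.}
Where $f^U=0$ we have $m=\ell'$, and where $f^U=1$ we have $m=u'$. So the sets treated in the two calls have size at most $(1-\delta)|U|$. Give the sets treated in the outermost call depth $0$. Since $(1-\delta)^HN\le1$, every set at depth $H$ is a singleton.

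\emph{Energy.}
For an edge $e=ij$, write $|\nabla_e y|=|y_i-y_j|$. Suppose that in some call both $|\nabla_e\ell|$ and $|\nabla_eu|$ are at most $b_e$. The vectors $\ell'$ and $u'$ equal $u$ on some components of $\{\ell\ne u\}$ and equal $\ell$ elsewhere. An edge meets at most one component. On its two endpoints, each of $\ell'$ and $u'$ therefore agrees entirely with $\ell$ or entirely with $u$, and obeys the same bound $b_e$.

The edge difference of a minimum or maximum of two vectors is at most the larger of their edge differences. Hence $|\nabla_em|\le\max\{b_e,|\nabla_e\phi|\}$. By induction, every vector $y$ in the tour satisfies
\[
|\nabla_ey|^2\le|\nabla_eg|^2+\sum_\phi|\nabla_e\phi|^2,
\]
where the sum is over the at most $H$ cutoffs of the treatments in progress. Each cutoff has $Q(\phi)\le4H^2a^2\hat c(S)$. Summing over edges proves the energy bound for every outcome of the random choices.

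\emph{Load.}
Fix a vertex $i$, and let $Z_h$ count the treatments at depth $h$ whose set contains $i$. Then $Z_0\le1$. A treatment containing $i$ produces at most one such treatment at the next depth in each of its two calls. It produces two only if $\ell_i'<m_i<u_i'$. This forces $k<2Hf_i^U<k+1$, which has probability at most $1/(2H)$.

The set of a treatment, and the values of $\ell'$ and $u'$ on it, depend only on the random choices of its ancestors. We may therefore reveal the choices one depth at a time. For $0\le t\le1$ this gives
\[
\mathbb E\,(1+t)^{Z_{h+1}}\le\mathbb E\Big[(1+t)\Big(1+\frac t{2H}\Big)\Big]^{Z_h}\le\mathbb E\Big[1+t\Big(1+\frac1H\Big)\Big]^{Z_h}.
\]
Start from $t=1/3$ and apply this inequality at most $H$ times. The parameter stays below $e/3<1$, so $\mathbb E\,(4/3)^{Z_h}\le2$ for all $h\le H$. By Markov's inequality and a union bound, with probability at least $1/2$ we have
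\[
Z_h\le\log_{4/3}\big(4N(H+1)\big)\qquad\text{for all vertices $i$ and all $h\le H$.}
\]
Fix such an outcome. Each vertex then belongs to $O(\log^2N)$ treatments, and hence to the set $P$ in $O(\log^2N)$ calls. The walk of each call enters it at most $\Delta$ times. The load is therefore $O(\Delta\log^2N)$. \qed

\end{document}
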